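# On the Worst-Case Behavior of Cost Scaling by Maximum Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost scaling algorithm of Röck and of Bland and Jensen solves a minimum cost flow problem with $\Lambda$-bit costs by $O(|V|\Lambda)$ maximum flow computations. With a cubic layered-network routine it takes $O(|V|^4\Lambda)$ time. We show that both bounds are attained, in every fixed base and for all $\Lambda$ above a constant.

We then ask whether a different sequence of integer cost vectors could do better. The sequence may be chosen in any way, even at random, from the graph and the costs alone. If each maximum flow changes the vertex weights by a 0/1 vector, as in the original algorithm, then some dense networks require $\Omega(|V|\min\{\Lambda,|E|\})$ maximum flows in expectation. This is tight for $\Lambda\le|E|$, and within a factor $\log|V|$ otherwise.

Longer dual steps do not help when such a sequence consists of bounded-error, zero-preserving roundings in bounded bases, and $\Lambda$ lies between the orders $\log|V|$ and $|V|$. Dense networks with parallel edges then force $\Omega(|V|^3\Lambda)$ expected changes of edge flows, whatever maximum flow routine is used.

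*Key words and phrases:* network flow, scaling, lower bound, rounding, arithmetic code

## Introduction

Bland and Jensen [1] present cost scaling as the design of a sequence of cost vectors. The sequence should be short, it should begin with an easy problem, and each optimal solution should be easy to obtain from the one before. Their sequence reveals the costs one digit at a time, and each digit takes $O(|V|)$ calls of a maximum flow routine, MAXFLOW. Röck [12] had obtained the same bound. The running times observed for the code SCALE in [1] grow roughly as the square root of the resulting estimate $|V|^4\Lambda$.

This leaves three possible sources of improvement. The analysis might be loose, since consecutive maximum flow problems are closely related. Truncation might be a poor way to approximate the costs, since its errors accumulate along paths. Finally, many calls might be avoided by taking longer dual steps. We examine each in turn.

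The analysis is tight. Any acyclic maximum flow problem can be planted in a network so that it is solved from scratch $\Omega(|V|\Lambda)$ times (Theorem 3.1). In particular, the worst-case running time of SCALE is $\Theta(|V|^4\Lambda)$.

The second possibility looks more promising. Independent random rounding reduces the error on a fixed path from order $|V|$ to order $|V|^{1/2}$. One could also vary the base, refine some edges before others, or first replace the costs by smaller equivalent ones. Our main result, Theorem 5.1, covers all of these. With unit dual steps, on dense graphs and for $\Lambda\le|E|$, no sequence chosen without reference to the bounds and demands improves on truncation by more than a constant factor in the worst case. The proof constructs costs with many short cycles of cost zero, which no small integer approximation can preserve unless it is essentially zero.

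Theorem 5.1 counts all calls, including those that move no flow. Theorem 6.1 permits steps of any length and counts only changes of flow. It applies to a narrower class of sequences and a narrower range of $\Lambda$.

Section 1 defines the algorithms. Sections 2 and 3 treat truncation, and Sections 4 and 5, which are independent of them, treat arbitrary sequences. Section 6 combines the two constructions. Earlier work is discussed in Section 7.

We write $P(d)$ for the problem of minimizing $dx$ subject to $Ax=b$ and $l\le x\le u$ in a directed graph $G=(V,E)$. Here $(Ax)(v)$ is the net inflow at $v$. The true cost vector $a$ is nonnegative; reversing every edge gives the sign convention of [1]. The cost $d(C)$ of a path or cycle $C$ counts backward edges negatively.

## 1. Schedules and Phases

For vertex weights $y$ and an edge $e=(v,w)$, put $\nabla y(e)=y(w)-y(v)$. The edge is *tight* if $\nabla y(e)=d(e)$. It is *in kilter* if $x(e)$ is within its bounds, equals $l(e)$ when $\nabla y(e)<d(e)$, and equals $u(e)$ when $\nabla y(e)>d(e)$. A vertex has a *surplus*, has a *deficit*, or is *balanced* according as $(Ax-b)(v)$ is positive, negative or zero. The pair $(x,y)$ is *optimal* if all edges are in kilter and all vertices are balanced.

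Two cost vectors are *equivalent* if they give every cycle the same sign, zero included. A *schedule* for $a$ consists of integer vectors $a^0=0,a^1,\dots,a^q$, with $a^q$ equivalent to $a$, and positive integers $\alpha_1,\dots,\alpha_q$. It is *oblivious* if it depends only on $G$, $a$ and random bits. The *standard schedule* in base $\beta$ has $\alpha_k=\beta$ and $a^k=\lfloor a/\beta^{q-k}\rfloor$.

*Phase* $k$ takes an optimal pair for $P(a^{k-1})$, multiplies the weights by $\alpha_k$, and computes an optimal pair for $P(a^k)$. An edge is *perturbed* if $a^k(e)\ne\alpha_ka^{k-1}(e)$. Three procedures for a phase appear in [1].

1. Change the cost of one edge by one unit toward its target. Restore optimality by at most one call of MAXFLOW on the previously tight edges, followed by a change of weights across the resulting cut. Repeat.
2. Do the same for a group of edges with a common tail. This is Röck's variant.
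3. Install the new costs at once, and move each out-of-kilter edge to the appropriate bound. Then repeatedly send a maximum flow over tight edges from surpluses to deficits, and raise the weights by one on the deficit side of a minimum cut. This is PERTURB, the procedure used in SCALE.

All three take *unit steps*: after each call, $y$ changes by at most a 0/1 vector or its negative. In PERTURB one may instead take *long steps*, raising the weights across the cut for as long as all edges stay in kilter.

We regard $y$ as moving continuously between calls, with $x$ fixed. Let $\Delta$ be the change in $y$ since the multiplication by $\alpha_k$. At every moment between calls, the following hold.

**(1.1)** Each edge $e$ is in kilter for some cost between $\alpha_ka^{k-1}(e)$ and $a^k(e)$.

**(1.2)** Only ends of perturbed edges are unbalanced. A vertex with a surplus minimizes $\Delta$, and a vertex with a deficit maximizes $\Delta$.

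In the first two procedures every vertex is balanced, and (1.1) follows by interpolating the costs along with the weights. In PERTURB, (1.1) holds for $a^k$ itself. A vertex that still has a surplus has never been raised, and one that still has a deficit has been raised at every step, which gives (1.2).

SCALE merges the search for a feasible flow into the first phase, starting from $y=0$. This affects none of our arguments.

## 2. A Network That Fills and Empties

A *core* is an acyclic network $H$ with source $s$, sink $t$, zero costs, zero lower bounds and positive integer capacities, in which every edge lies on a directed $s$–$t$ path. Let $F>0$ be its maximum flow value. The core is *full* if it carries a maximum flow, and *empty* if every edge has flow zero. Since $H$ is acyclic, a flow of value zero leaves it empty.

Add terminals $S,T$ and pairs of edges numbered $0,\dots,J$, called *taps*, each with bounds $[0,F]$. An even pair consists of $(S,s)$ and $(t,T)$. An odd pair consists of $(S,t)$ and $(s,T)$. All vertices of $H$ have demand zero. Write

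$$p=y(T)-y(S),\qquad \mu=\tfrac12\big(y(S)+y(T)\big).$$

**Lemma 2.1.** *Suppose that:*

- *the taps and the edges of $H$ are in kilter;*
- *the taps of pairs $0,\dots,j$ cost less than $p/2$, and all other taps cost more;*
- *each vertex of $H$ with a surplus has $y(v)<\mu$, and each with a deficit has $y(v)>\mu$.*

*Then pairs $0,\dots,j$ are saturated and the other taps carry nothing. The core is full if $j$ is even, and empty if $j$ is odd.*

*Proof.* Let $x^*$ be a flow as in the conclusion. It balances every vertex of $H$. Let $y^*$ agree with $y$ at $S$ and $T$ and equal $\mu$ on $H$. Then $(x^*,y^*)$ also puts the taps and the edges of $H$ in kilter. On each of these edges, therefore,

$$\big(x(e)-x^*(e)\big)\big(\nabla y(e)-\nabla y^*(e)\big)\ge0 .$$

No tap is tight for $y^*$, so the inequality is strict on any tap where $x\ne x^*$.

The sum of the left sides is $\sum_{v\in H}(y(v)-\mu)(Ax)(v)$. By hypothesis, each unbalanced vertex contributes a negative term. Hence all vertices of $H$ are balanced and $x=x^*$ on the taps. This determines the value of the flow in $H$. ∎

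## 3. The Standard Schedule

To use Lemma 2.1 we need tap costs that are evenly spaced at many levels of precision, and we need $p$ to sweep past them again and again. Truncation errors supply both.

**Theorem 3.1.** *Fix a base $\beta\ge2$. Let $H$ be a core with $n\ge8$ vertices and $m$ edges, and let $\Lambda\ge1+\log_2\beta$. There is a problem with $O(n)$ vertices, $m+O(n)$ edges and costs of at most $\Lambda$ bits with the following property. Under the standard schedule, with any of the three procedures and any maximum flow routine, $\Omega(n\Lambda)$ calls receive $H$ empty and return it full. Apart from dead ends, the network of each such call is $H$ in series with two paths. The same holds for PERTURB with long steps.*

*Proof.* Put $g=\beta+1$ and $L=\lfloor(\Lambda-1)/\log_2\beta\rfloor$. We use *unit*, *low* and *high* edges, with respective costs

$$\beta^L,\qquad \lfloor\beta^L/g\rfloor,\qquad\lfloor\beta^{L+1}/g\rfloor .$$

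The schedule passes through levels $k=0,\dots,L$, at which the costs are given by the same formulas with $k$ in place of $L$. The residue $\beta^k\bmod g$ is $1$ for even $k$ and $\beta$ for odd $k$. It follows that a phase leading to an odd level perturbs only the high edges, raising each by $\beta-1$.

A *block* is a path with one forward unit edge and $g$ backward low edges. Its cost at level $k$ is $\beta^k\bmod g$. Take vertices $S=S_0,\dots,S_n$ and $T=T_0,\dots,T_n$. For $1\le j\le n$, place a block from $S_{j-1}$ to $S_j$ and a block from $T_j$ to $T_{j-1}$. Attach $H$ by tap pairs $0,\dots,n$ of cost zero, with pair $j$ using $S_j,T_j$ in place of $S,T$.

Finally, add a path from $S$ to $T$, the *driver*. It has $\beta n$ forward unit edges, ending at a vertex $R$, followed by $gn$ backward high edges. Its cost is $\beta n$ at even levels and $n$ at odd levels.

Set $b=0$ and $M=(n+1)F$. Give high edges the bounds $\pm2M$, and unit and low edges the bounds $\pm4M$.

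Consider a phase leading to an odd level. The flow on each unit or low edge is, up to sign, a sum of at most $n+1$ tap flows. These edges are unperturbed and never reach a bound, so they stay tight. Thus

$$y(S_j)-y(S)=y(T)-y(T_j)=\beta j ,$$

and the taps of pair $j$ behave as taps at $S,T$ with cost $\beta j$. All vertices of $H$ stay balanced, so Lemma 2.1 applies. The whole driver is tight at the start and end of the phase, so $p$ goes from $\beta^2n$ to $n$.

We claim that, while $p>n$, every call is followed by a step that lowers $p$.

- In the first procedure, the call tries to reduce the flow on a high edge. That flow equals the total flow from $S$ to $T$ through the taps, so it cannot reach $-2M$. The ensuing step makes the edge tight again and lowers $p$ by one.
- The second procedure coincides with the first, because the high edges form a directed path.
- PERTURB sets every high edge to $-2M$. This creates a surplus at $T$ and a deficit at $R$, each at least $2M$. They persist until all high edges are tight, which requires $p=n$. Until then, each step raises $R$, and with it $S$, relative to $T$.

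Now let $j$ be odd with $n/4<j<n$, so that $n<2\beta j<\beta^2n$. By Lemma 2.1, $H$ is empty when $p$ is just above $2\beta j$ and full when $p$ is just below it. By the claim, a single call makes this change.

That call alters the flow on both taps of pair $j$, so they are tight. Hence $y(s)=y(t)=\mu$, and no other tap is tight. Since $H$ is empty and in kilter, $y$ does not increase along any of its edges. Every edge lies on an $s$–$t$ path, so all are tight. The call therefore sees all of $H$, with one path leading to $s$ and one leading from $t$.

There are at least $n/4$ choices of $j$ at each of $\lceil L/2\rceil$ odd levels. ∎

**Corollary 3.2.** *For a fixed base $\beta$ and $\Lambda\ge1+\log_2\beta$, the worst-case running time of SCALE is $\Theta(|V|^4\Lambda)$. The lower bound holds for every maximum flow routine that works by saturating successive layered networks.*

*Proof.* The upper bound is in [1]. For the lower bound we use a core of the kind devised by Zadeh [15] and Galil [6].

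Take sets $X,Y$ of size $r$, with an edge of capacity one from each vertex of $X$ to each vertex of $Y$. Call these the middle edges. Add directed paths $s=s_0,\dots,s_{2r-2}$ and $t_{2r-2},\dots,t_0=t$ of capacity $r^3$. For $0\le i<r$, add the following edges of *index* $i$ and capacity $r$. If $i$ is even, they go from $s_{2i}$ to all of $X$ and from all of $Y$ to $t_{2i}$. If $i$ is odd, interchange $X$ and $Y$.

Suppose the edges of index less than $i$ are saturated and the other indexed edges are unused. Suppose also that the middle edges all carry $0$ if $i$ is even, and $1$ if $i$ is odd. An augmenting path must leave the $s$-path and enter the $t$-path by edges of index at least $i$. Its length is therefore at least $4i+3$. Equality holds exactly when both indices are $i$ and a single middle edge lies between them.

Such paths remain available until all $r^2$ middle edges have changed their flow. At that point the supposition holds for $i+1$. Thus there are $r$ layered networks, each requiring $r^2$ changes of flow. Apply Theorem 3.1. ∎

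## 4. Costs That Resist Approximation

The preceding example is tailored to one schedule. We now construct a single cost vector that is hard for all oblivious schedules. We begin with an integer whose small multiples have no sparse signed binary expansion.

**Lemma 4.1.** *Let $L\ge1$ and $K=2^{L/10}$. There is an integer $B\in[0,2^L)$ such that, for all integers $Q,w_1,\dots,w_L$ with $0<|Q|\le K$,*

$$QB+\sum_{j=1}^L2^{L-j}w_j\equiv0\pmod{2^L}\quad\text{implies}\quad\sum_j|w_j|>L/10 .$$

*Proof.* By symmetry take $Q>0$. The number of integer vectors with $\|w\|_1\le L/10$ is at most

$$16^{L/10}\sum_{w\in\mathbb Z^L}16^{-\|w\|_1}=2^{0.4L}(17/15)^L<2^{0.6L}.$$

For given $Q$ and $w$, the congruence has at most $Q\le K$ solutions $B$. Fewer than $K^22^{0.6L}=2^{0.8L}$ values of $B$ are excluded. ∎

Let $\delta_1,\dots,\delta_L$ be the binary digits of $B$, most significant first, and put $\xi_j=2^jB\bmod 2^L$. Then $\xi_L=0$ and

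$$2\xi_{j-1}=\xi_j+\delta_j2^L\qquad(1\le j\le L).\tag{4.2}$$

**The graph.** Let $n\ge208$ and $L\le n^2/2$. The graph $G$ has $5n+3$ vertices, in four disjoint parts:

- the terminals $S,T$;
- a matching of $n$ *unit edges*, each of cost $2^L$;
- a copy of $K_{n,n}$;
- $n+1$ *hubs*, each joined to every other vertex by an edge of cost zero.

Orient the edges arbitrarily. List the edges of $K_{n,n}$ as $(i,\,i+h\bmod n)$, in order of $h$ and then of $i$. Any three consecutive edges are vertex-disjoint. Cut the list into $\lfloor n^2/(2L)\rfloor$ *rows* of the form $e_0,e_0',\dots,e_{L-1},e_{L-1}'$. Give $e_j$ and $e'_j$ the cost $\xi_j$, and give leftover edges cost zero. This defines $a$.

**Tests.** A *test* is a random cycle consisting of a path between two hubs and the edge that joins them. It has one of four equally likely types.

For type 0, the path is $z,v,z'$. It is chosen uniformly among triples of distinct vertices in which $z,z'$ are hubs and $v\notin\{S,T\}$.

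For the other types, choose uniformly a row, an index $j\in\{1,\dots,L\}$, and distinct unit edges $f,f'$. Form the corresponding signed list:

$$\text{type 1: } f-f';\qquad\text{type 2: } e_{j-1}-e'_{j-1};\qquad\text{type 3: } e_{j-1}+e'_{j-1}-e_j-\delta_jf.$$

Omit $e_j$ when $j=L$, and omit the last term when $\delta_j=0$. If the list has $h$ terms, choose distinct hubs $z_0,\dots,z_h$ uniformly. The path goes from $z_{i-1}$ to $z_i$ by way of the $i$th listed edge, traversed in the direction given by its sign.

In all cases, reverse the test with probability $1/2$. By (4.2), every test $C$ has $a(C)=0$. A test has at most 13 vertices and at most four edges of nonzero cost.

Each vertex lies in a test with probability at most $8/n$. For a vertex of $K_{n,n}$, this is because there are at least $n^2/4$ choices of row and index, and each of its $n$ edges is used by at most two of them. For other vertices it is immediate.

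Now let $d$ be any cost vector. For a hub $z$ and an edge $e=(v,w)$, let $D_z(e)$ be the $d$-cost of the closed walk $z,v,w,z$, taken as zero if $z$ is an end of $e$. The vectors $D_z$ and $d$ give the same cost to every cycle. Define

$$\nu(d)=\mathbb E\,|d(C)|,\qquad\theta(d)=\mathbb E\,D_z(f),$$

where $C$ is a test, $z$ is a uniform hub and $f$ is a uniform unit edge. Thus $\theta$ measures the scale of $d$, and $\nu$ measures how badly $d$ fails the tests.

**Lemma 4.3.** *There is an absolute constant $c>0$ such that every integer vector $d$ with $|\theta(d)|\le K/2$ satisfies $\nu(d)\ge c\min\{1,|\theta(d)|\}$.*

*Proof.* Write $\nu,\theta$ for $\nu(d),\theta(d)$. Each triangle of type 0 is drawn with probability $\Omega(n^{-3})$. So any random triangle of this kind whose point probabilities are $O(n^{-3})$ has expected absolute cost $O(\nu)$.

Take a test $C$ of type $i\in\{1,2,3\}$ and an independent uniform hub $z$. Let $\rho_i$ be the signed sum of $D_z$ over the listed edges. Then $d(C)-\rho_i$ is a signed sum of $D_z$ over at most nine edges, each joining a hub $z'$ to some vertex $v$. Every value of $(z,z',v)$ has probability $O(n^{-3})$. Hence

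$$\mathbb E|\rho_i|=O(\nu)\qquad(i=1,2,3).\tag{4.4}$$

For distinct hubs $z,z'$, the difference $D_z(f)-D_{z'}(f)$ is the sum of the costs of two triangles, one through each end of $f$. Combine this with (4.4) for $i=1$. With $z,z',f,f'$ independent and uniform, we get

$$\mathbb E|D_z(f)-\theta|\le\mathbb E|D_z(f)-D_{z'}(f')|=O(\nu).\tag{4.5}$$

Next fix $z$, $f$ and a row. Put $Q=D_z(f)$ and

$$w_j=2D_z(e_{j-1})-D_z(e_j)-\delta_jQ,$$

where $D_z(e_L)=0$. These are integers, and $w_j$ is the value of $\rho_2+\rho_3$ at index $j$. Telescoping gives

$$QB+\sum_j2^{L-j}w_j=2^LD_z(e_0).$$

If $0<|Q|\le K$, Lemma 4.1 shows that the average of $|w_j|$ over $j$ exceeds $1/10$. Averaging over $z$, $f$ and the row, and using (4.4), gives

$$\Pr(0<|Q|\le K)=O(\nu).\tag{4.6}$$

Outside this event either $Q=0$ or $|Q|>K$. In both cases $|Q-\theta|\ge\min\{1/2,|\theta|\}$. Therefore

$$\min\{1/2,|\theta|\}\le\mathbb E|Q-\theta|+\Pr(0<|Q|\le K),$$

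and the lemma follows from (4.5) and (4.6). ∎

## 5. Arbitrary Schedules

We turn failed tests into movement of the vertex weights by placing many tests in series.

Draw $N=\lfloor n/208\rfloor$ independent tests, and keep each one that is vertex-disjoint from all those drawn before it. Conditional on its own value, a test is discarded with probability at most $13\cdot8N/n\le1/2$. Let $\sigma(d)$ be the sum of $|d(C)|$ over the kept tests. Then

$$\mathbb E\,\sigma(d)\ge\tfrac12N\nu(d).$$

Each kept test offers two routes from its first hub to its last: its path and the direct edge. Link the tests in series from $S$ to $T$, using hub edges. In the direction of travel, give route edges the bounds $[0,2]$ and linking edges the bounds $[0,4]$. Give all other edges $l=u=0$. We call the result a *chain*.

Consider an optimal pair for $P(d)$ when one or three units are shipped from $S$ to $T$. The linking edges are tight in both cases.

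With one unit, neither route of a test is saturated and at least one is used. The increase in $y$ across the test is then the *smaller* of the two route costs. With three units, both routes are used and at least one is unsaturated, so the increase is the *larger* cost. The two values of $y(T)-y(S)$ are therefore determined by $d$, and they differ by $\sigma(d)$.

**Theorem 5.1.** *For all $n\ge208$ and $\Lambda\ge2$ there are a simple graph with $5n+3$ vertices and $\Theta(n^2)$ edges, a cost vector of at most $\Lambda$ bits, and a distribution of feasible data $(l,u,b)$, with the following property. Every algorithm that follows an oblivious schedule and takes unit steps makes $\Omega(n\min\{\Lambda,n^2\})$ calls of MAXFLOW in expectation.*

*Proof.* Use $G$ and $a$ from Section 4, with $L=\min\{\Lambda-1,\lfloor n^2/2\rfloor\}$. Choose with equal probability one of three instances:

- a random chain shipping one unit;
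- a random chain shipping three units;
- a path shipping one unit between its ends.

The path visits all $n+1$ hubs in random order, and traverses the $i$th unit edge forward between the $i$th hub and the next. Its edges have bounds $[0,2]$ in the direction of travel, and all other edges have $l=u=0$.

The schedule is independent of the instance, so we may condition on it. Write $\sigma_k,\nu_k,\theta_k$ for the values at $a^k$. Since $a^q$ is equivalent to $a$, we have $\sigma_q=\nu_q=0$ and $\theta_q>0$. Lemma 4.3 then forces $\theta_q>K/2$.

A unit step changes any difference of two weights by at most one. For a fixed chain, the runs with one and three units therefore make at least $|\sigma_k-\alpha_k\sigma_{k-1}|$ calls between them in phase $k$. Since $\sigma_0=\sigma_q=0$, their total is at least

$$\sum_k(\alpha_k\sigma_{k-1}-\sigma_k)=\sum_k(\alpha_k-1)\sigma_{k-1}.$$

In the third instance, every path edge is tight in an optimal pair for $P(d)$. The difference of the weights at the ends is the $d$-cost of the path, whose mean is $n\theta(d)$. So phase $k$ makes at least $n|\theta_k-\alpha_k\theta_{k-1}|$ calls in expectation.

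The expected number of calls overall is thus $\Omega(n\Sigma)$, where

$$\Sigma=\sum_{k=1}^q\Big(|\theta_k-\alpha_k\theta_{k-1}|+(\alpha_k-1)\nu_{k-1}\Big).$$

The first term charges for increasing the scale by addition, and the second for increasing it by multiplication. To see that $\Sigma$ is large, put $\Phi_k=\ln(1+|\theta_k|)$. Then

$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le|\theta_k-\alpha_k\theta_{k-1}|+\ln\frac{1+\alpha_k|\theta_{k-1}|}{1+|\theta_{k-1}|}\\&\le|\theta_k-\alpha_k\theta_{k-1}|+(\alpha_k-1)\min\{1,|\theta_{k-1}|\}.\end{aligned}$$

Sum up to the first $k$ with $|\theta_k|>K/2$. In every term, Lemma 4.3 bounds the minimum by $\nu_{k-1}/c$. Since $\Phi_0=0$, we obtain $\Sigma=\Omega(\ln(1+K/2))=\Omega(L)$. ∎

For $\Lambda\le|E|$, the standard schedule matches this bound. For larger $\Lambda$, consider the system that requires $d(C)=0$, $d(C)\ge1$ or $d(C)\le-1$ for each cycle $C$, according to the sign of $a(C)$. Each row, with its right-hand side, has at most $|V|+1$ nonzero entries, all $\pm1$. Cramer's rule and Hadamard's inequality give an equivalent integer vector with entries of magnitude at most $(|V|+1)^{|E|/2}$. The standard schedule for that vector, with edges reversed as needed, is oblivious and makes $O(|V||E|\log|V|)$ calls. So Theorem 5.1 is within a logarithmic factor for every $\Lambda$.

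## 6. Rounding Schedules with Long Steps

The instances of Section 5 have small capacities, and many calls on them may move no flow. We now attach the network of Section 2, so that movement of the weights forces movement of the flow.

Put $\varepsilon_k=\alpha_{k+1}\cdots\alpha_q$. A *$\kappa$-rounding schedule* is an oblivious schedule in which $a^q=a$, every multiplier lies in $[2,\kappa]$, and for all $k$ and $e$,

$$|a^k(e)-a(e)/\varepsilon_k|\le\kappa,\qquad a(e)=0\ \Rightarrow\ a^k(e)=0 .$$

Truncation, rounding to the nearest integer, and random rounding up or down with arbitrary correlations are all of this kind.

**Theorem 6.1.** *Fix $\kappa\ge2$. Let $n$ be sufficiently large and $2\log_2n\le\Lambda\le n$. There are a graph with $\Theta(n)$ vertices and $\Theta(n^2)$ edges, some parallel, a cost vector of at most $\Lambda$ bits, and a distribution of feasible data $(l,u,b)$ of magnitude $O(n^4)$, with the following property. Under every $\kappa$-rounding schedule, every procedure satisfying (1.1) and (1.2) makes, in expectation, $\Omega(n\Lambda)$ calls that move flow and $\Omega(n^3\Lambda)$ changes of individual edge flows. The constants depend only on $\kappa$.*

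*Proof.* **The network.** Take the graph of Section 4 with $L=\Lambda-\lceil\log_2n\rceil-2$, so that $L=\Omega(\Lambda)$.

Let the core have two sets $X,Y$ of size $n$. It has all edges from $X$ to $Y$, with capacity one, and all edges from $s$ to $X$ and from $Y$ to $t$, with capacity $n$. Passing between empty and full changes at least $n^2$ edge flows.

Attach the core to $S,T$, giving both taps of pair $j$ the cost

$$\tau_j=\lceil(1+h/n)^j\rceil .$$

The constant $h$ is chosen below. Stop at the first $J$ with $\tau_J\ge n2^L$. Then $J=O(n\Lambda)$ and $\tau_J\le2n2^L$, so the size bounds hold.

Choose a random chain shipping three units, and multiply its bounds and demands by $M=(J+1)F+1$. The taps carry less than $M$ units from $S$ to $T$, so the chain carries more than $2M$ and at most $3M$. As before, the increase in $y$ across each test is the larger route cost.

Measure the costs and weights of phase $k$ in the original units, by multiplying them by $\varepsilon_k$. Hub edges keep cost zero, so at the end of phase $k$ the difference $y(T)-y(S)$ is

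$$p_k=\varepsilon_k\sum_{C\text{ kept}}\max\{0,a^k(C)\}.$$

Put $g_k=p_k/(n\varepsilon_k)$. Each test has $|a^k(C)|\le4\kappa$, so $0\le g_k\le\kappa$. Also $g_q=0$.

**Many phases lower $p$ sharply.** Condition on the schedule, and let

$$I=\{k:\ \kappa+1\le2^L/\varepsilon_k\le K/4\}.$$

The ratio $2^L/\varepsilon_k$ starts at no more than $\kappa$, because $a^0=0$, and grows to $2^L$ by factors at most $\kappa$. Hence $|I|=\Omega(\Lambda)$.

For $k\in I$ we have $1\le\theta(a^k)\le K/2$. The random reversal of tests gives $\mathbb E\,p_k=\frac12\varepsilon_k\mathbb E\,\sigma(a^k)$. By Lemma 4.3, $\mathbb E\,g_k\ge2\gamma$ for an absolute constant $\gamma>0$. Therefore $\Pr(g_k\ge\gamma)\ge\gamma/\kappa$. We take $h=12\kappa/\gamma$.

Call an index $k\ge\min I$ *steep* if $g_k\ge\gamma$ and $p_{k+1}\le\frac34p_k$. If $k\ge\min I$ has $g_k\ge\gamma$ and is not steep, then $g_{k+1}\ge\frac32g_k$, since $\alpha_{k+1}\ge2$. But the sequence $g_k$ is bounded by $\kappa$ and ends at zero. So every $k\in I$ with $g_k\ge\gamma$ is within $O(1)$ of a steep index. The expected number of steep indices is thus $\Omega(\Lambda)$.

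It remains to show that, for steep $k$, the core passes between empty and full $\Omega(n)$ times in phase $k+1$.

**The taps are well separated.** Write $\pi=p_k$ and $\varepsilon=\varepsilon_k$. Then $\gamma n\varepsilon\le\pi\le n2^L$, and so $\kappa\varepsilon<\pi/32$ for large $n$. By (1.1), each tap of pair $j$ is in kilter throughout the phase for some cost within $\kappa\varepsilon$ of $\tau_j$. When $\tau_j\ge3\pi/8$,

$$\tau_{j+1}-\tau_j>\frac{h\pi}{4n}-1\ge2\kappa\varepsilon.\tag{6.2}$$

Below $\pi$, consecutive tap costs differ by $O(\pi/n)$. Hence every subinterval of $[3\pi/8,\pi]$ of length $\pi/16$ contains $\Omega(n)$ of them.

**The core starts near the middle.** Let $y^0$ be the optimal weights at the start of the phase, shifted so that $y^0(S)=0$ and $y^0(T)=\pi$. We claim that

$$|y^0(v)-\pi/2|<\pi/16\qquad\text{for }v\in\{s,t\}.\tag{6.3}$$

As $j$ increases, the taps at $v$ alternately enter from $S$ and leave for $T$. Suppose $y^0(v)\ge9\pi/16$. Then every entering tap with $\tau_j<17\pi/32$ is saturated, and every leaving tap with $\tau_j>15\pi/32$ carries nothing. The taps bring a net flow $\Omega(nF)$ into $v$, while the core can remove at most $F$. This is impossible for large $n$. The case $y^0(v)\le7\pi/16$ is symmetric.

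**The sweep.** Consider a moment at which $p\le7\pi/8$, so that $\Delta(S)-\Delta(T)\ge\pi/8$. The edges of $H$ are unperturbed, so among its vertices only $s$ and $t$ can be unbalanced. If one of them, $v$, has a surplus, then (1.2) and (6.3) give

$$y(v)\le y^0(v)+\Delta(T)<\frac\pi2+\frac\pi{16}+\Delta(T)\le\frac\pi2+\frac{\Delta(S)+\Delta(T)}2=\mu .$$

Similarly, a deficit implies $y(v)>\mu$. This is the third hypothesis of Lemma 2.1.

During the phase, $p$ moves continuously from $\pi$ to at most $3\pi/4$. For each $j$ with $3\pi/8\le\tau_j<\tau_{j+1}\le7\pi/16$, take the first moment at which $p=\tau_j+\tau_{j+1}$. By (6.2), Lemma 2.1 applies at that moment with index $j$. These $\Omega(n)$ moments occur in order of decreasing $j$, and the core is alternately full and empty at them. ∎

## 7. Relationship to Other Results

Driving flow back and forth through a subnetwork is an idea of Zadeh [15,16], and the network of Section 2 is of his type. Galil [6] used such examples to show that the bounds for layered-network algorithms are tight. Brunsch et al. [2] combined repeated reversals with a dense core in their lower bound for successive shortest paths. Radzik and Goldberg [11] proved tight bounds for minimum-mean cycle canceling. Cornelissen and Manthey [4] used geometrically spaced costs, like those of Section 6, against that algorithm.

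These lower bounds concern particular augmentation rules. We know of no earlier proof that the bounds of [1,12] are tight, and of no lower bound covering all oblivious sequences of cost vectors. The new ingredients here are the regeneration of tap costs from truncation errors, the tests of Section 4, and the accounting in Theorem 5.1.

Lemma 4.1 is a Gilbert–Varshamov argument for an arithmetic code; see [8] for both notions. Bounding the number of unit steps by the distance traveled is standard, and Murota and Shioura [10] show that this count is exact for steepest descent on L-convex functions. Frank and Tardos [5] showed how to find equivalent costs of polynomial length in polynomial time.

Goldberg and Tarjan [7] relax complementary slackness and obtain, among other bounds, a running time of $O(|V|^3(\Lambda+\log|V|))$. SCALE keeps exact optimality and uses the routine of [9]. By Corollary 3.2, the factor $|V|$ between their bounds for $\Lambda\ge\log|V|$ reflects a real difference between the algorithms.

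For polynomially bounded integer data, Chen et al. [3] solve both maximum flow and minimum cost flow in randomized time $|E|^{1+o(1)}$. A recent preprint of Wice [14] gives near-linear time. With such a subroutine, the standard schedule uses $n^{3+o(1)}\Lambda$ arithmetic operations on the networks of Theorem 6.1, so that theorem is nearly tight. When $\Lambda=O(\log n)$, the same networks can be solved directly in time $n^{2+o(1)}$.

## 8. Conclusions

The bounds of Röck and of Bland and Jensen give the exact order of growth for their algorithms. Their sequence of cost vectors is also optimal up to a constant factor among oblivious schedules with unit steps, on dense graphs with $\Lambda\le|E|$.

Our lower bounds do not cover methods that relax complementary slackness. Nor do they cover methods that choose each cost vector after inspecting the current solution, as Tardos's algorithm [13] does. Two questions remain for oblivious schedules. One is whether the logarithmic gap for $\Lambda>|E|$ can be closed. The other is whether $\Omega(|V|\Lambda)$ calls are still needed when long steps are combined with an arbitrary schedule.

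## References

1. R.G. Bland and D.L. Jensen, "On the computational behavior of a polynomial-time network flow algorithm", Cornell University School of OR/IE Technical Report 661 (1985); *Mathematical Programming* 54 (1992) 1–39.
2. T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, "Smoothed analysis of the successive shortest path algorithm", *SIAM J. Computing* 44 (2015) 1798–1819.
3. L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time", arXiv:2203.00671 (2022).
4. K. Cornelissen and B. Manthey, "Smoothed analysis of the minimum-mean cycle canceling algorithm and the network simplex algorithm", *J. Graph Algorithms and Applications* 24 (2020) 397–421.
5. A. Frank and É. Tardos, "An application of simultaneous Diophantine approximation in combinatorial optimization", *Combinatorica* 7 (1987) 49–65.
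6. Z. Galil, "On the theoretical efficiency of various network flow algorithms", *Theoretical Computer Science* 14 (1981) 103–111.
7. A.V. Goldberg and R.E. Tarjan, "Finding minimum-cost circulations by successive approximation", *Mathematics of Operations Research* 15 (1990) 430–466.
8. J.H. van Lint, *Introduction to coding theory*, third edition (Springer, Berlin, 1999).
9. V.M. Malhotra, M.P. Kumar and S.N. Maheshwari, "An $O(|V|^3)$ algorithm for finding maximum flows in networks", *Information Processing Letters* 7 (1978) 277–278.
10. K. Murota and A. Shioura, "Exact bounds for steepest descent algorithms of L-convex function minimization", *Operations Research Letters* 42 (2014) 361–366.
11. T. Radzik and A.V. Goldberg, "Tight bounds on the number of minimum-mean cycle cancellations and related results", *Algorithmica* 11 (1994) 226–242.
12. H. Röck, "Scaling techniques for minimal cost network flows", in: U. Pape, ed., *Discrete structures and algorithms* (Hanser, Munich, 1980).
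13. É. Tardos, "A strongly polynomial minimum cost circulation algorithm", *Combinatorica* 5 (1985) 247–255.
14. A. Wice, "Maximum flow and minimum-cost flow in near-linear time", arXiv:2612.21496 (2026).
15. N. Zadeh, "Theoretical efficiency of the Edmonds–Karp algorithm for computing maximal flows", *J. ACM* 19 (1972) 184–192.
16. N. Zadeh, "A bad network problem for the simplex method and other minimum cost flow algorithms", *Mathematical Programming* 5 (1973) 255–266.
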